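\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\msf}{\mathsf}
\newcommand{\mc}{\mathcal}
\newcommand{\Imp}{\Rightarrow}
\newcommand{\GP}{G_{\msf{PAL}}}
\newcommand{\GE}{G_{\msf{EL}}}
\newcommand{\T}{\msf{T}}
\newcommand{\F}{\msf{F}}
\newcommand{\md}{\mathrm{md}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Ht}{\mathrm{Ht}}
\newcommand{\Sz}{\mathrm{Sz}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exam}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\mainmatter

\title{Tight Bounds for a Labelled Sequent Calculus for Public Announcement Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bounds for a Labelled Sequent Calculus for PAL}
\institute{}
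\maketitle

\begin{abstract}
Wu, van Ditmarsch and Chen proved cut admissibility and termination of proof search for a labelled sequent calculus for public announcement logic over $\msf{S5}$. We strengthen these results by matching upper and lower bounds. For a fixed number of at least two agents, valid formulas of length $n$ and fixed modal depth $d\ge3$ need, in the worst case, cut-free derivation trees of height $\Theta(n^{d-1})$ and size $2^{\Theta(n^{d-1})}$. For unrestricted depth the bounds are $n^{\Theta(n)}$ and $2^{n^{\Theta(n)}}$, and eliminating cut has doubly exponential cost. For one agent they are $\Theta(n^2)$ and $2^{\Theta(n^2)}$. Analytic cuts reduce the height to $O(n^2)$ for any fixed number of agents.
\end{abstract}

\section{Introduction}

Since Hintikka \cite{Hin}, knowledge has been studied as a modality on possible worlds, and epistemic logic ($\msf{EL}$) usually gives each agent an $\msf{S5}$ operator. Plaza's public announcement logic ($\msf{PAL}$) \cite{Plaza} adds formulas $[\varphi]\psi$, which describe what holds once the worlds refuting $\varphi$ are deleted. Reduction axioms remove these operators at an exponential cost in length, but validity in $\msf{PAL}$ is still decidable in polynomial space \cite{Lutz}.

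Analytic proof systems for $\msf{PAL}$ include tableaux \cite{BDHL}, sequent calculi with and without labels \cite{NST,WDC,LiuSano}, hypersequent calculi \cite{LP1,LP2} and deep inference \cite{LS}. The calculus $\GP$ of Wu, van Ditmarsch and Chen \cite{WDC} adds rules for the reduction axioms to the labelled calculus $\GE$ for $\msf{EL}$ \cite{Negri,HN}. Their main results are that cut is admissible and that proof search terminates. These results leave open how long the search has to be, and how much is lost by giving up cut.

In this paper we answer both questions. The finite set of agents is fixed, derivations are trees, and $n$ is the length of a valid formula. The worst cases for the least height and the least size of a derivation in $\GP$ are as follows (Theorem~\ref{thm:main}).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\hline
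agents & modal depth & height & size\\
\hline
one & unrestricted & $\Theta(n^2)$ & $2^{\Theta(n^2)}$\\
one or more & at most $2$ & $\Theta(n^2)$ & $2^{\Theta(n^2)}$\\
two or more & at most $d$, for fixed $d\ge3$ & $\Theta(n^{d-1})$ & $2^{\Theta(n^{d-1})}$\\
two or more & unrestricted & $n^{\Theta(n)}$ & $2^{n^{\Theta(n)}}$\\
\hline
\end{tabular}
\end{center}
The lower bounds apply to all derivations, whatever the search strategy, and they survive the addition of the usual structural rules other than cut. Thus, with two agents, some formulas force exponentially long branches, although the logic is in PSPACE. We also give two-agent formulas that have derivations of polynomial size with cut and only doubly exponential ones without it (Theorem~\ref{thm:speed}). Finally, analytic cuts on knowledge formulas bring the height down to $O(n^2)$ for every valid formula (Theorem~\ref{thm:kcut}).

Section 2 recalls the logic and the calculus. Section 3 proves the upper bounds, and Section 4 the matching lower bounds. Section 5 treats derivations with cut. Section 6 relates the results to earlier work and lists some open questions.

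\section{Preliminaries}

\subsection{$\msf{EL}$ and $\msf{PAL}$}

Fix a denumerable set of variables and a finite nonempty set $\msf{Ag}$ of agents. All constants below, including those hidden by $O$, $\Omega$ and $\Theta$, may depend on $\msf{Ag}$. Formulas are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\land\varphi\mid\varphi\to\varphi\mid K_a\varphi\mid[\varphi]\varphi .
\]
Those without announcements are \emph{$\msf{EL}$-formulas}, and those of the form $K_a\psi$ are \emph{$K_a$-formulas} or \emph{$K$-formulas}. The \emph{length} $|\varphi|$ counts occurrences of variables and operators. The \emph{modal depth} $\md(\varphi)$ is defined as usual, with $\md([\alpha]\psi)=\md(\alpha)+\md(\psi)$. Note that $\md(\varphi)<|\varphi|$.

In an \emph{epistemic model} $\mc M=(W,\{\sim_a\}_{a\in\msf{Ag}},V)$, each $\sim_a$ is an equivalence relation. The formula $K_a\psi$ is true at $w$ if $\psi$ is true at all $v\sim_aw$. The formula $[\alpha]\psi$ is true at $w$ if $\alpha$ is false at $w$, or $\psi$ is true at $w$ in the restriction of $\mc M$ to the states satisfying $\alpha$. A formula is \emph{valid} if it is true at all states of all epistemic models.

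\subsection{Labelled sequent calculus for $\msf{PAL}$}

We present the calculus with signs. A sequent is a finite multiset of \emph{relational atoms} $x\sim_ay$ and expressions $x:\sigma$, where $x,y$ are labels and $\sigma$ is a \emph{signed formula} $\T\varphi$ or $\F\varphi$. Relational atoms and $\T$-formulas form the antecedent, and $\F$-formulas form the succedent.\footnote{In \cite{WDC} relational atoms may also occur in succedents. They never do so in a derivation of a formula. Proposition~\ref{prop:search} extends to them if an atom occurring on both sides is counted as a clash.} We say that $\T\varphi$ \emph{holds} where $\varphi$ is true and $\F\varphi$ holds where $\varphi$ is false. A \emph{countermodel} of a sequent is a model, with an assignment of states to labels, in which all members of the sequent hold.

Signed formulas other than variables and $K$-formulas are \emph{decomposable}. Each has one or two \emph{alternatives}, which are separated by a bar in the following table.
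\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\hline
\varphi & \text{alternatives of }\T\varphi & \text{alternatives of }\F\varphi\\
\hline
\neg\psi & \F\psi & \T\psi\\
\psi\land\chi & \T\psi,\T\chi & \F\psi\mid\F\chi\\
\psi\to\chi & \F\psi\mid\T\chi & \T\psi,\F\chi\\
{}[\alpha]p & \F\alpha\mid\T p & \T\alpha,\F p\\
{}[\alpha]\neg\psi & \F\alpha\mid\T\neg[\alpha]\psi & \T\alpha,\F\neg[\alpha]\psi\\
{}[\alpha](\psi\land\chi) & \T[\alpha]\psi,\T[\alpha]\chi & \F[\alpha]\psi\mid\F[\alpha]\chi\\
{}[\alpha](\psi\to\chi) & \F[\alpha]\psi\mid\T[\alpha]\chi & \T[\alpha]\psi,\F[\alpha]\chi\\
{}[\alpha]K_a\psi & \F\alpha\mid\T K_a[\alpha]\psi & \T\alpha,\F K_a[\alpha]\psi\\
{}[\alpha][\psi]\chi & \T[\alpha\land[\alpha]\psi]\chi & \F[\alpha\land[\alpha]\psi]\chi\\
\hline
\end{array}
\]
By the validity of the reduction axioms \cite{DHK}, a decomposable signed formula holds at a state iff all members of one of its alternatives hold there.

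\begin{defn}
The initial sequents of $\GP$ \cite{WDC} are those containing a \emph{clash}, that is, a pair $x:\T p$, $x:\F p$. Its rules, read from conclusion to premises, are:
\begin{enumerate}[(1)]
\item For decomposable $\sigma$, replace $x:\sigma$ by the members of an alternative, labelled by $x$. There is one premise for each alternative.
\item $(K_a\Imp)$: given $x:\T K_a\psi$ and $x\sim_ay$, add $y:\T\psi$.
\item $(\Imp K_a)$: replace $x:\F K_a\psi$ by $x\sim_ay$ and $y:\F\psi$, where $y$ is new.
\item $(Ref_a)$: add $x\sim_ax$. $(Sym_a)$: given $x\sim_ay$, add $y\sim_ax$. $(Trans_a)$: given $x\sim_ay$ and $y\sim_az$, add $x\sim_az$.
\end{enumerate}
The restriction of $\GP$ to $\msf{EL}$-formulas is $\GE$.
\end{defn}

A \emph{derivation of $\varphi$} is a derivation tree for $x_0:\F\varphi$. Its \emph{size} is the number of its nodes, and its \emph{height} is the number of nodes on a longest branch. A derivation of height $h$ has size less than $2^h$. The rule $(Cut)$ infers $S,S'$ from $S,x:\F\psi$ and $S',x:\T\psi$. All these rules are sound.

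\subsection{The closure of a formula}

The \emph{components} of a decomposable formula are the formulas in its alternatives, and the component of $K_a\psi$ is $\psi$. Let $\cl(\varphi)$ be the least set that contains $\varphi$ and is closed under components. Its members can be exponentially long, but there are few of them.\footnote{The counting follows Lutz's idea \cite{Lutz} of pairing a subformula with the announcements that govern it. The measure $c$ in the proof is Definition 7.21 of \cite{DHK}.}

\begin{lem}\label{lem:cl}
\begin{enumerate}[(1)]
\item The component relation is well founded, and passing to a component does not increase modal depth.
\item $\cl(\varphi)$ has at most $2|\varphi|$ members, of which at most $|\varphi|$ are $K$-formulas.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Put $c(p)=1$, $c(\neg\psi)=c(K_a\psi)=1+c(\psi)$, $c(\psi\land\chi)=c(\psi\to\chi)=1+\max\{c(\psi),c(\chi)\}$ and $c([\alpha]\psi)=(4+c(\alpha))c(\psi)$. Inspection of the table shows that passing to a component decreases $c$ and does not increase $\md$.

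(2) A \emph{context} is a formula or the symbol $\epsilon$. Put $[\epsilon]\psi=\psi$ and $\epsilon\cdot\chi=\chi$, and put $\alpha\cdot\chi=\alpha\land[\alpha]\chi$ for $\alpha\ne\epsilon$. We assign contexts to subformula occurrences, starting with $\epsilon$ for $\varphi$. If $[\chi]\xi$ has context $\alpha$, then $\chi$ gets $\alpha$ and $\xi$ gets $\alpha\cdot\chi$. The other operators pass their context to their arguments.

For each occurrence $\psi$ with context $\alpha$, put $[\alpha]\psi$ into a set $X$. If $\alpha\neq\epsilon$ and $\psi$ is $p$, $\neg\chi$, $K_a\chi$ or $[\chi]\xi$, also put in $p$, $\neg[\alpha]\chi$, $K_a[\alpha]\chi$ or $\alpha\cdot\chi$, respectively. Then $X$ contains $\varphi$ and every assigned context other than $\epsilon$. By the table, $X$ is closed under components; here an occurrence $[\chi]\xi$ with context $\epsilon$ is covered by the occurrence $\xi$ with context $\chi$. Each occurrence contributes at most two formulas and at most one $K$-formula. \qed
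\end{proof}

\begin{lem}\label{lem:id}
If $\psi\in\cl(\varphi)$, then every sequent containing $x:\T\psi$ and $x:\F\psi$ has a derivation of height $O(|\varphi|)$. If $\psi$ is an $\msf{EL}$-formula, it has one of size $O(|\psi|)$.
\end{lem}

\begin{proof}
If $\psi$ is decomposable, apply the rules for its two signs, starting with a one-premise rule. If $\psi=K_a\chi$, apply $(\Imp K_a)$ and then $(K_a\Imp)$. Each resulting sequent has a component of $\psi$ with both signs at one label, and we repeat. By Lemma~\ref{lem:cl}, a chain of components has at most $2|\varphi|$ members. For an $\msf{EL}$-formula, each subformula occurrence is treated once. \qed
\end{proof}

\section{Upper bounds for proof search}

We first count the steps of a saturation procedure that needs no backtracking. We then prune it to obtain the optimal exponent.

The \emph{$a$-classes} of a sequent are the classes of the equivalence relation on labels generated by its atoms $x\sim_ay$.

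\begin{defn}
Let $H$ be a set of relational atoms and labelled signed formulas. The \emph{demands} of $H$ are:
\begin{enumerate}[(D1)]
\item $x:\sigma\in H$, with $\sigma$ decomposable, such that no alternative of $\sigma$ is contained in $H$ at $x$;
\item $x:\T K_a\psi\in H$ and $x\sim_ay\in H$ such that $y:\T\psi\notin H$;
\item $x:\F K_a\psi\in H$ such that there is no $y$ with $x\sim_ay$ and $y:\F\psi$ in $H$;
\item failures of reflexivity, symmetry or transitivity on the labels of $H$.
\end{enumerate}
We call $H$ a \emph{Hintikka set} if it has no clash and no demand.
\end{defn}

\begin{lem}\label{lem:hin}
Every nonempty Hintikka set has a countermodel.
\end{lem}

\begin{proof}
Take the labels as states and the relational atoms as relations, and let $p$ be true at $x$ iff $x:\T p\in H$. This is an epistemic model since there is no demand (D4). Induction along the component relation shows that $\sigma$ holds at $x$ whenever $x:\sigma\in H$. \qed
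\end{proof}

The \emph{search} builds a tree upwards from a sequent $S$. The \emph{history} of a node is the set of all expressions on the path from the root to that node. At a leaf that is not initial and whose history has a demand, we apply the corresponding rule. Demands (D4) have priority, and new labels are new to the whole tree.

The rule is always applicable, because a formula is removed only when it is principal, and its demand is met from then on. Variables are never removed, so the history of a non-initial leaf has no clash.

The length of a sequent is the sum of the lengths of its formulas plus the number of its relational atoms.

\begin{prop}\label{prop:search}
Let $S$ have length at most $n$, where $n\ge2$, and modal depth at most $d$. The search ends in a tree of height $O(n^{d+2})$, which is a derivation of $S$ or yields a countermodel of $S$. If $S$ is $x_0:\F\varphi$, the height is $O(n^{d+1})$. If moreover there is only one agent, it is $O(n^2)$. The constants do not depend on $d$.
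\end{prop}

\begin{proof}
Consider one branch. The labels of $S$ get \emph{level} $0$. The level of a class is the least level of its members, and a label created in a class of level $\ell$ gets level $\ell+1$. A new label joins one existing class and forms a singleton class for every other agent. No step merges existing classes, so the level of a class never changes. Every history has the following properties.
\begin{enumerate}[(i)]
\item The members of a class of level $\ell$ have level $\ell$ or $\ell+1$.
\item The formulas at a label of level $\ell$ have modal depth at most $d-\ell$.
\item For each $a$-class and each formula $K_a\psi$, at most one label is created.
\end{enumerate}
Property (i) is immediate. For (ii), decomposition does not increase depth, while a modal rule lowers depth by one and, by (i), raises the level by at most one. For (iii), once a class contains a label $y$ with $y:\F\psi$ and the demands (D4) are met, $\F K_a\psi$ is not a demand anywhere in that class.

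Let $\lambda_\ell$ be the number of labels of level $\ell$. Then $\lambda_0\le2n$, and $\lambda_\ell=0$ for $\ell>d$ by (ii). An $a$-class of level $\ell$ is determined by any of its members of level $\ell$. Hence (iii) and Lemma~\ref{lem:cl} give $\lambda_{\ell+1}\le n\lambda_\ell$, and so
\begin{equation}\label{eq:labels}
\lambda_0+\dots+\lambda_\ell\le2\lambda_0n^\ell .
\end{equation}
A label carries at most $4n$ signed formulas, and a class has at most $3n$ members. So each label occurs in $O(n)$ members of a history. Every step enlarges the history. Therefore a branch with $\lambda$ labels has length $O(\lambda n)$.

The first two bounds now follow from (\ref{eq:labels}). With one agent and $\lambda_0=1$ there is only one class, so (iii) gives $\lambda\le n+1$. If a leaf of the final tree is not initial, its history is a Hintikka set containing $S$, and Lemma~\ref{lem:hin} applies. \qed
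\end{proof}

Labels of the last two levels cannot send modal formulas back to lower levels. This allows us to save a factor $n^2$.

\begin{prop}\label{prop:upper}
There is a constant $C$ such that, for all $d\ge3$, every valid formula $\varphi$ of length at most $n$ and modal depth at most $d$ has a derivation in $\GP$ of height at most $Cn^{d-1}$.
\end{prop}

\begin{proof}
We run parts of the search from $x_0:\F\varphi$ in three stages. Properties (i)--(iii) still hold. Every class starts as a singleton, so a class of level $\ell$ has exactly one member of level $\ell$.

\emph{Stage 1.} Run the search without creating labels of level above $d-2$. By (\ref{eq:labels}), this takes height $O(n^{d-1})$. Fix a non-initial leaf, with history $H$. Its only demands are demands (D3) in singleton classes of level $d-2$. It suffices to derive this leaf in height $O(n^2)$.

\emph{Stage 2, for a label $z$ of level $d-2$.} Continue from $H$, creating labels only in the classes of level $d-2$ that contain $z$. At most $n$ labels are created, all of level $d-1$. Their formulas have depth at most $1$, so the formulas that they send to $z$ have depth $0$. Such formulas cause only demands (D1) at $z$. Hence $z$ gains no $K$-formula, and no other label of $H$ gains any formula. This stage takes height $O(n^2)$.

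Let $H_z$ be the history of a non-initial leaf of Stage 2. Apart from the demands of $H$ at labels other than $z$, it has only demands (D3) in singleton classes of level $d-1$. Call these its \emph{last demands}.

\emph{Stage 3, for a last demand $e$ of $H_z$.} Answer $e$ and continue without creating further labels. The new label has level $d$ and carries only formulas of depth $0$, so no other label gains a formula. This stage takes height $O(n)$.

We claim that there is a $z$ such that every non-initial leaf of Stage 2 for $z$ has a last demand for which all leaves of Stage 3 are initial. These choices give the required derivation.

Suppose not. For each $z$, choose a history $H_z$ that violates the claim. For each last demand $e$ of $H_z$, choose a non-initial leaf of Stage 3, with history $H_{z,e}$. Name the new labels apart, and let $U$ be the union of $H$ and all sets $H_z$ and $H_{z,e}$.

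The formulas of $U$ at any one label all lie in a single one of these sets. So $U$ has no clash and no demand (D1). Every demand (D3) of $H$ is met in some $H_z$, and every last demand is met in some $H_{z,e}$. So $U$ has no demand (D3). Each of the sets that mentions a label $x$ contains all $K$-formulas of $U$ at $x$. So $U$ has no demand (D2).

The only missing relational atoms are those between labels of level $d$ in the same class. Adding them creates no new demand, since these labels carry no $K$-formulas. We obtain a Hintikka set containing $x_0:\F\varphi$. By Lemma~\ref{lem:hin}, this contradicts the validity of $\varphi$. \qed
\end{proof}

\section{Lower bounds for cut-free derivations}

A formula that forces large models need not force long branches, since a derivation may inspect only one successor of each label. We construct formulas for which a whole tree of labels has to be created on one branch. The argument works for a stronger calculus.

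\begin{defn}
The calculus $\GP^+$ adds to $\GP$ the rule $(Str)$. This rule infers $S$ from $S'$ whenever there is a map $\pi$ on labels such that:
\begin{enumerate}[(1)]
\item if $x\sim_ay\in S'$, then $\pi(x)$ and $\pi(y)$ lie in the same $a$-class of $S$;
\item if $x:\sigma\in S'$, then either $\pi(x):\sigma\in S$, or $\sigma$ is a signed $K_a$-formula and $y:\sigma\in S$ for some $y$ in the $a$-class of $\pi(x)$.
\end{enumerate}
\end{defn}

Weakening, contraction, substitution of labels, the relational rules, and the transfer of a $K_a$-formula within an $a$-class are all instances of $(Str)$.

\subsection{Timed models}

A \emph{timed model} is an epistemic model with a map $\tau:W\to\mathbb N$ and a \emph{deadline} $t^*\in\mathbb N$. A state $w$ is available as a witness from time $\tau(w)$ on. Time advances only at a branching rule whose premises can both be defended.\footnote{This way of counting branchings comes from the Prover--Delayer game of Pudl\'ak and Impagliazzo \cite{PI}. The modal clauses below resemble Kripke's clauses for quantifiers over growing domains.}

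\begin{defn}
We define $w\Vdash_t\sigma$, read as `$\sigma$ is \emph{tenable} at $w$ at time $t$'. It holds for all $w$ and $\sigma$ if $t\ge t^*$. For $t<t^*$ it is defined by recursion on components:
\begin{enumerate}[(1)]
\item $w\Vdash_t\T p$ iff $w\in V(p)$, and $w\Vdash_t\F p$ iff $w\notin V(p)$;
\item for decomposable $\sigma$, $w\Vdash_t\sigma$ iff all members of some alternative are tenable at $w$ at time $t$, or $\sigma$ has two alternatives and all members of both are tenable at $w$ at time $t+1$;
\item $w\Vdash_t\T K_a\psi$ iff $v\Vdash_{\max\{t,\tau(v)\}}\T\psi$ for all $v\sim_aw$;
\item $w\Vdash_t\F K_a\psi$ iff $v\Vdash_t\F\psi$ for some $v\sim_aw$ with $\tau(v)\le t$.
\end{enumerate}
A sequent $S$ is tenable at time $t$ if there is a map $g$ from all labels to $\{w\mid\tau(w)\le t\}$ that respects the relational atoms of $S$ and satisfies $g(x)\Vdash_t\sigma$ for all $x:\sigma\in S$.
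\end{defn}

Two facts follow by induction on components. First, $w\Vdash_t\sigma$ implies $w\Vdash_{t'}\sigma$ for all $t'\ge t$. Second, a signed propositional formula that holds at $w$ is tenable at $w$ at all times.

\begin{lem}\label{lem:time}
If $S$ is tenable at time $t\le t^*$, then every derivation of $S$ in $\GP^+$ has at least $2^{t^*-t}$ leaves.
\end{lem}

\begin{proof}
We use induction on the derivation. The case $t=t^*$ is trivial, so let $t<t^*$ and let $g$ witness tenability. By clause (1), $S$ is not initial.

Suppose the last rule decomposes $x:\sigma$. By clause (2), either some premise is tenable at time $t$, or there are two premises and both are tenable at time $t+1$. The induction hypothesis gives at least $2^{t^*-t}$ leaves in the first case and $2\cdot2^{t^*-t-1}$ in the second.

For every other rule, the premise is tenable at time $t$. For $(K_a\Imp)$, use clause (3) and $\tau(g(y))\le t$. For $(\Imp K_a)$, change $g$ so that it sends the new label to the state given by clause (4). For $(Str)$, which covers the relational rules, use $g\circ\pi$. This works because $\sim_a$ is an equivalence relation and clauses (3) and (4) depend only on the $a$-class of $w$. \qed
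\end{proof}

\subsection{The hard formulas}

Take two agents $a,b$, and let $a_i$ be $a$ for odd $i$ and $b$ for even $i$. Write $K_i$ for $K_{a_i}$ and $\hat K_i$ for $\neg K_i\neg$. Fix $k,h,m\ge1$. We use variables $e_0,e_1,r_0,\dots,r_k,f$, and we read the index of $e_i$ modulo $2$. Define
\begin{align*}
P_{i,j}&=e_i\land r_j,&
N_i&=\bigwedge_{j<k}(P_{i,j}\to\hat K_iP_{i,j+1}),\\
R&=\bigwedge_{i\in\{1,2\}}(P_{i,k}\to K_iN_{i-1}),&
B_i(\psi)&=\hat K_iP_{i,0}\land K_i((e_i\land\neg r_k)\to\psi),\\
\delta_1\psi&=\neg\psi\to\psi,&
\delta_{s+1}\psi&=\neg[\delta_s\psi](f\land f).
\end{align*}
These formulas depend on $i$ only through its parity. They describe a counter in base $k$: $B_i$ starts the $i$-th digit at $0$, $N_i$ increments it, and $R$ passes on a carry. The formula $\delta_s\psi$ implies $\psi$ and serves to delay it by $s$ branchings. For $1\le i\le h$, put
\[
A_h=\delta_mN_h,\qquad A_{i-1}=B_i(A_i),\qquad Q_h=R,\qquad Q_{i-1}=K_iQ_i,
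\]
and let
\[
\Phi_{k,h,m}=Q_0\to(A_0\to\hat K_1P_{1,k}).
\]
This formula has length $O(k+h+m)$ and modal depth $h+2$. It is an $\msf{EL}$-formula if $m=1$. For $h=1$, let $\Psi_{k,m}$ be $A_0\to\hat K_1P_{1,k}$. This formula mentions only the agent $a$, and it has length $O(k+m)$ and modal depth $2$.

\begin{lem}\label{lem:valid}
Put $J_i(\psi,\chi)=\chi\to(R\land(\psi\to N_i))$. For all $\psi,\chi$ and $i\ge1$, the following are valid:
\begin{enumerate}[(1)]
\item $K_i(\psi\to N_i)\to(B_i(\psi)\to\hat K_iP_{i,k})$;
\item $K_iJ_i(\psi,\chi)\to(K_i\chi\to(B_i(\psi)\to\hat K_iP_{i,k}))$;
\item $K_iJ_i(\psi,\chi)\to J_{i-1}(B_i(\psi),K_i\chi)$;
\item $\Phi_{k,h,m}$ and $\Psi_{k,m}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $w$ be a state and $E$ its $a_i$-class.

(1) Assume the two antecedents at $w$, and suppose that no state of $E$ satisfies $P_{i,k}$. Some state of $E$ satisfies $P_{i,0}$. A state of $E$ satisfying $P_{i,j}$ with $j<k$ satisfies $e_i\land\neg r_k$, hence $\psi$, hence $N_i$. So some state of $E$ satisfies $P_{i,j+1}$. After $k$ steps we have a contradiction.

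(2) If $K_iJ_i(\psi,\chi)$ and $K_i\chi$ are true at $w$, then $R$ and $\psi\to N_i$ are true throughout $E$. Apply (1).

(3) Under the same assumptions, $R$ is true at $w$. If $B_i(\psi)$ is true at $w$, then by (2) some state of $E$ satisfies $P_{i,k}$. By $R$, that state satisfies $K_iN_{i-1}$. So $N_{i-1}$ is true at $w$.

(4) The formula $\delta_1\psi$ is equivalent to $\psi$, and $\delta_{s+1}\psi$ is equivalent to $\delta_s\psi\land\neg f$. So $A_h\to N_h$ is valid. For $h=1$, necessitation and (1) give $\Psi_{k,m}$. For any $h$, the formula $J_h(A_h,Q_h)$ is valid. Necessitation and (3) give $J_i(A_i,Q_i)$ for $i=h-1,\dots,1$. Then necessitation and (2) give $\Phi_{k,h,m}$. \qed
\end{proof}

\begin{prop}\label{prop:lower}
Every derivation of $\Phi_{k,h,m}$ in $\GP^+$ has at least $2^{mk^h}$ leaves. Every derivation of $\Psi_{k,m}$ in $\GP^+$ has at least $2^{mk}$ leaves.
\end{prop}

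\begin{proof}
Let $W$ consist of the words over $\{0,\dots,k\}$ of length at most $h$ in which only the last letter may be $k$. It includes the empty word $\epsilon$. Call a word \emph{proper} if it does not contain $k$.

For each proper word $w$ of length $i-1<h$, let $E(w)=\{w,w0,\dots,wk\}$ be an $a_i$-class. The sets assigned to the same agent are disjoint. All other classes are singletons. Let $e_i$ be true at the words whose length has the parity of $i$, let $r_j$ be true at the words ending in $j$, and let $f$ be false everywhere. Put
\[
\tau(j_1\dots j_i)=m\sum_{s=1}^{i}j_sk^{h-s},\qquad t^*=mk^h .
\]
Write $j^+$ for the letter $j+1$. For words in $W$ and $j<k$ we have
\[
\tau(w0)=\tau(w),\qquad\tau(wjk)=\tau(wj^+),\qquad\tau(k)=t^*,
\]
and $\tau(wj^+)=\tau(wj)+m$ if $wj$ has length $h$. We prove five claims.

\medskip\noindent
\emph{(a) $v\Vdash_t\T N_i$, except possibly when $v=wj$ with $j<k$, the length of $v$ has the parity of $i$, and $t<\tau(wj^+)$.}

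A conjunct of $N_i$ with a false antecedent is tenable. If $P_{i,j}$ is true at $v$, then $v=wj$ and $E(w)$ is an $a_i$-class. The state $wj^+$ then witnesses $\hat K_iP_{i,j+1}$ from time $\tau(wj^+)$ on.

\medskip\noindent
\emph{(b) $v\Vdash_t\T Q_i$ for all $v$, all $t\ge\tau(v)$ and $0\le i\le h$.}

By the clause for $\T K_a\psi$, it suffices to treat $Q_h=R$. Consider a conjunct $P_{i,k}\to K_iN_{i-1}$ whose antecedent is true at $v$. Then $v=uk$, and the $a_i$-class of $v$ is $E(u)$. By (a), $\T N_{i-1}$ is tenable at all times at $u0,\dots,uk$, and also at $u$ if $u=\epsilon$. If $u=wj$, then $t\ge\tau(wjk)=\tau(wj^+)$, so (a) applies at $u$ again.

\medskip\noindent
\emph{(c) If $v\Vdash_{t+s}\T\psi$ and $s\ge1$, then $v\Vdash_t\T\delta_s\psi$.}

For $s=1$, both alternatives $\F\neg\psi$ and $\T\psi$ are tenable at time $t+1$. Now let $v\Vdash_{t+s+1}\T\psi$. By induction, $v\Vdash_{t+1}\T\delta_s\psi$. Since $f$ is false, $v\Vdash_{t+1}\F[\delta_s\psi]f$. This signed formula is each of the two alternatives of $\F[\delta_s\psi](f\land f)$, which is therefore tenable at time $t$. Hence so is $\T\delta_{s+1}\psi$.

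\medskip\noindent
\emph{(d) $v\Vdash_{\tau(v)}\T A_i$ for every proper word $v$ of length $i$.}

We use downward induction on $i$. For $i=h$, (a) gives $v\Vdash_{\tau(v)+m}\T N_h$, and (c) applies. Let $v$ have length $i-1$. The first conjunct of $B_i(A_i)$ is witnessed by $v0$, since $\tau(v0)=\tau(v)$. For the second conjunct, $e_i\land\neg r_k$ is false at $v$ and at $vk$. The induction hypothesis covers the other members of $E(v)$.

\medskip\noindent
\emph{(e) $\epsilon\Vdash_0\F\hat K_1P_{1,k}$.}

We need $\epsilon\Vdash_0\T K_1\neg P_{1,k}$. The formula $\neg P_{1,k}$ is true at every member of $E(\epsilon)$ except the word $k$. At that word it is required only at time $\tau(k)=t^*$, when everything is tenable.

\medskip
By (b), (d) and (e), the sequent $x_0:\F\Phi_{k,h,m}$ is tenable at time $0$, with all labels sent to $\epsilon$. For $h=1$, (d) and (e) show the same for $x_0:\F\Psi_{k,m}$, using only the agent $a$. Now apply Lemma~\ref{lem:time}. \qed
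\end{proof}

\begin{exam}
For $k=h=2$ and $m=1$, the counter runs through the states $0$, $00$, $01$, $02$, $1$, $10$, $11$, $12$, $2$, at times $0,0,1,2,2,2,3,4,4$. The state $1$ is demanded only after $02$ has sent $N_1$ back to its parent $0$. This use of symmetry prevents a derivation from skipping a subtree.
\end{exam}

\subsection{Matching bounds}

Let $\Ht(n,d)$ be the least number such that every valid formula of length at most $n$ and modal depth at most $d$ has a derivation in $\GP$ of at most that height. Define $\Sz(n,d)$ in the same way for size. The case $d=n$ imposes no restriction on depth.

\begin{thm}\label{thm:main}
\begin{enumerate}[(1)]
\item If there are at least two agents, then there are constants $\eta,C>0$ such that, whenever $3\le d\le\eta n$,
\[
(\eta n)^{d-1}\le\log_2\Sz(n,d)\le\Ht(n,d)\le Cn^{d-1}.
\]
\item If there are at least two agents, then $\Ht(n,n)$ and $\log_2\Sz(n,n)$ are $n^{\Theta(n)}$. The lower bound is attained by $\msf{EL}$-formulas.
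\item If $d=2$, or if there is one agent and $d\ge2$, then $\Ht(n,d)$ and $\log_2\Sz(n,d)$ are $\Theta(n^2)$, with constants independent of $d$.
\end{enumerate}
The same bounds hold for $\GP^+$.
\end{thm}

\begin{proof}
Rules have at most two premises, so $\log_2\Sz\le\Ht$. The upper bounds in (1) and (2) come from Proposition~\ref{prop:upper}. Those in (3) come from its case $d=3$ and from Proposition~\ref{prop:search}.

For the lower bounds we use Lemma~\ref{lem:valid} and Proposition~\ref{prop:lower}. Choose $\gamma$ with $|\Phi_{k,h,m}|\le\gamma(k+h+m)$ and $|\Psi_{k,m}|\le\gamma(k+m)$ for all parameters. Put $\eta=1/(5\gamma)$, assume $\eta n\ge3$, and let $k=\lceil\eta n\rceil\le2\eta n$. Use $\Phi_{k,d-2,k}$ for (1), $\Phi_{k,k,1}$ for (2) and $\Psi_{k,k}$ for (3). These valid formulas have length at most $n$ and the required depth. Their derivations in $\GP^+$ have at least $2^{k^{d-1}}$, $2^{k^k}$ and $2^{k^2}$ leaves, respectively. \qed
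\end{proof}

\begin{rem}
A derivation of an $\msf{EL}$-formula in $\GP$ is a derivation in $\GE$, so (2) also holds for $\GE$. Thus, for unrestricted depth and at least two agents, announcements change at most the constant in the exponent of $n^{\Theta(n)}$, although their translation into $\msf{EL}$ can be exponentially long.
\end{rem}

\begin{rem}
The lower bounds on size concern trees. Those on height also hold if subderivations may be shared, since unfolding preserves height. With two agents, even shared cut-free derivations therefore need $n^{\Omega(n)}$ nodes in the worst case.
\end{rem}

\section{The cost of eliminating cut}

If $\varphi$ has a derivation with cut written with $s$ symbols, then $\varphi$ is valid and $|\varphi|\le s$. By Proposition~\ref{prop:upper}, it has a cut-free derivation of size $2^{2^{O(s\log s)}}$. With two agents, both exponentials are necessary.

\begin{thm}\label{thm:speed}
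Assume that there are at least two agents. The $\msf{EL}$-formula $\Phi_{2,h,1}$ has five variables and length $O(h)$. It has a derivation in $\GP+(Cut)$ with $h$ cuts and $O(h^2)$ sequents, each of length $O(h^2)$. Every derivation of it in $\GP^+$ has height at least $2^h$ and size at least $2^{2^h}$.
\end{thm}

\begin{proof}
The lower bounds follow from Proposition~\ref{prop:lower}. Put $I_0=\Phi_{2,h,1}$ and $I_i=J_i(A_i,Q_i)$ for $1\le i\le h$, and consider the sequents
\begin{equation}\label{eq:step}
x_{i-1}:\T K_iI_i,\quad x_{i-1}:\F I_{i-1}.
\end{equation}
Take variables $p,q$ for $\psi,\chi$ in Lemma~\ref{lem:valid}. Item (2) for $i=1$ and item (3) for the two parities of $i$ give three fixed sequents without countermodels. By Proposition~\ref{prop:search} we may fix derivations of them in $\GE$. Up to the name of its label, (\ref{eq:step}) results from one of these sequents by substituting $A_i,Q_i$ for $p,q$. Substitution preserves the rules of $\GE$, and Lemma~\ref{lem:id} derives the substituted initial sequents. So (\ref{eq:step}) has a derivation with $O(h)$ sequents, each with $O(h)$ members of length $O(h)$.

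Let $\Gamma_i=\{x_{s-1}\sim_{a_s}x_s\mid1\le s\le i\}$. We derive $\Gamma_i,x_i:\F I_i$ for $i=h,\dots,0$. The formula $I_h$ is one of two fixed valid formulas. So for $i=h$ we take a fixed derivation, with its new labels named apart, and add $\Gamma_h$ throughout. From $\Gamma_i,x_i:\F I_i$, the rule $(\Imp K_{a_i})$ gives $\Gamma_{i-1},x_{i-1}:\F K_iI_i$. A cut with (\ref{eq:step}) gives $\Gamma_{i-1},x_{i-1}:\F I_{i-1}$. Each of the $h$ steps uses the previous derivation once and adds $O(h)$ sequents. \qed
\end{proof}

A restricted form of cut is enough to avoid long branches for all formulas. For a fixed $\varphi$, let $(KCut)$ infer $S$ from $S,x:\T K_a\psi$ and $S,x:\F K_a\psi$, where $K_a\psi\in\cl(\varphi)$. The next proof adapts the usual construction of a tree of types, as in \cite{HM}.

\begin{thm}\label{thm:kcut}
Every valid formula $\varphi$ of length $n$ and modal depth $d$ has a derivation in $\GP+(KCut)$ of height $O(n(d+1))$.
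\end{thm}

\begin{proof}
Let $\Sigma_\ell$ be the set of signed formulas from $\cl(\varphi)$ of depth at most $\ell$. A set $X\subseteq\Sigma_\ell$ is an \emph{$\ell$-type} if:
\begin{itemize}
\item no variable has both signs in $X$, and every $K$-formula in $\cl(\varphi)$ of depth at most $\ell$ has exactly one sign in $X$;
\item every decomposable member of $X$ has an alternative contained in $X$;
\item $\T K_a\chi\in X$ implies $\T\chi\in X$.
\end{itemize}
For $\F K_a\psi\in X$, let $X(a,\psi)\subseteq\Sigma_{\ell-1}$ consist of $\F\psi$, all $\T\chi$ with $\T K_a\chi\in X$, and all signed $K_a$-formulas in $X$ of depth less than $\ell$. Call a set \emph{$\ell$-good} if it is contained in an $\ell$-type $X$ for which all sets $X(a,\psi)$ are $(\ell-1)$-good. For $\ell=0$ the last condition is empty.

First, $\{\F\varphi\}$ is not $d$-good. Otherwise we build a tree of types, starting with a type that witnesses goodness. A node with type $X$ gets, for each $\F K_a\psi\in X$, an $a$-child whose type witnesses the goodness of $X(a,\psi)$, unless the node is itself an $a$-child. Each node that is not an $a$-child forms an $a$-class together with its $a$-children.

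Every signed $K_a$-formula of an $a$-child belongs to its parent. Indeed, the parent gives that formula a sign, the sign is passed to the child, and the child has only one sign for it. It follows that a formula $\T K_a\chi$ anywhere in an $a$-class yields $\T\chi$ throughout the class, and that each $\F K_a\psi$ has a witness in its class. So the tree defines a Hintikka set with $\F\varphi$ at the root. This contradicts Lemma~\ref{lem:hin}.

Second, we show by induction on $\ell$ that if $Y\subseteq\Sigma_\ell$ is not $\ell$-good, then every sequent containing $Y$ at a label $x$ has a derivation of height $O(n(\ell+1))$.

Working upwards, cut at $x$ on every $K$-formula in $\cl(\varphi)$ of depth at most $\ell$, and add all atoms $x\sim_ax$. Starting from $Y$ and the cut formulas, answer the demands (D1), and the demands (D2) with $y=x$. This takes height $O(n)$. On a given branch, let $X$ consist of $Y$ and the signed formulas added. Its variables and $K$-formulas are still present. If one of them has both signs, use Lemma~\ref{lem:id}. Otherwise $X$ is an $\ell$-type, so some $X(a,\psi)$ is not $(\ell-1)$-good.

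Apply $(\Imp K_a)$ to $x:\F K_a\psi$ with a new label $y$. Add $y\sim_ax$ and $y\sim_ay$, and add $y:\T\chi$ for all $\T K_a\chi\in X$. Now cut at $y$, in turn, on each $K_a\chi\in\cl(\varphi)$ of depth less than $\ell$. Consider the premise in which its sign differs from its sign in $X$.
\begin{itemize}
\item If $\chi=\psi$, this premise contains $y:\T K_a\psi$ and $y:\F\psi$. Apply $(K_a\Imp)$.
\item If $\chi\ne\psi$, it has $\T K_a\chi$ at one of $x,y$ and $\F K_a\chi$ at the other. Apply $(\Imp K_a)$, $(Trans_a)$ and $(K_a\Imp)$.
\end{itemize}
In both cases $\chi$ gets both signs at one label, and Lemma~\ref{lem:id} applies. The one remaining branch contains $X(a,\psi)$ at $y$. It is reached in height $O(n)$, and the induction hypothesis completes it. Taking $Y=\{\F\varphi\}$ and $\ell=d$ proves the theorem. \qed
\end{proof}

\section{Conclusion, comparison and future research}

We have replaced the qualitative theorems of \cite{WDC} on termination and cut by matching bounds. For fixed modal depth at least $2$, the worst-case height is determined up to a constant factor. For unrestricted depth, the second agent raises it from $\Theta(n^2)$ to $n^{\Theta(n)}$, and analytic cuts bring it back to $O(n^2)$.

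The closest work is \cite{WDC}, whose termination argument follows Negri \cite{Negri}. Balbiani et al.\ \cite{BDHL} give a tableau procedure for announcements that runs in polynomial space. Bounds on space do not conflict with ours, because an algorithm may discard and recompute parts of a branch, as Horrocks, Sattler and Tobies \cite{HST} do for inverse roles. Lerouvillois and Poggiolesi prove cut admissibility for hypersequent calculi for single-agent $\msf{PAL}$ \cite{LP1} and for multi-agent action model logic over $\msf{S5}$ \cite{LP2}. Lerouvillois and Stra{\ss}burger \cite{LS} do so for a single-agent deep inference system. We are not aware of earlier matching bounds on height and size for a cut-free calculus for $\msf{PAL}$ or for multi-agent $\msf{S5}$.

The sufficiency of analytic cuts is known. Takano \cite{Takano} proved it for $\msf{S5}$, the multi-modal case is covered in \cite{CLR}, and Liu and Sano \cite{LiuSano} treat announcements. Theorem~\ref{thm:kcut} is a quantitative version of this fact for $\GP$. The unlabelled calculi in those works need cuts for completeness. Our results show that labels remove this need at a doubly exponential price. In propositional logic the corresponding gap is singly exponential \cite{Statman}. Our lower bound uses the counting principle of \cite{PI}, and games of this kind have been applied to modal resolution by Sigley and Beyersdorff \cite{SB}. What we add is the timing of witnesses, the counter formulas, and the pruning argument that matches their exponent.

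Several questions remain. The exact lower bounds on size for fixed depth use announcements, and we have not determined the corresponding orders for $\GE$. We expect the lower bound for $\msf{EL}$-formulas to transfer through $(Str)$ to the hypersequent calculus of \cite{LP2}, but we have not carried out that translation. Our argument does not cover deep inference, and it would be interesting to know whether a multi-agent version of \cite{LS} has cut-free proofs of singly exponential size.

\end{document}
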